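# Gates can destroy uniqueness and worst-case optimality in a pedestrian tourists' flow model

Claude

*Autonomous unpublished manuscript*

**Abstract** Heritage cities use gates to regulate their visitors. In the mean field game of Bagagiolo, Faggian, Maggistro and Pesenti, a gate assigns an affine congestion cost that a tourist keeps until the next gate. If the slopes of these costs are positive and constant in time, there is at most one equilibrium. We show that constancy cannot be replaced by near constancy. For every $\varepsilon\in\,]0,1]$ we construct cities with two attractions in which all slopes equal $1$, except that one of them equals $1+\varepsilon$ up to a certain instant. The intercepts change $O(1/\varepsilon)$ times. Such a city can have two Lipschitz equilibria whose uniform distance is almost the whole population, and the controller's worst-case problem can have no optimal solution. If that slope may alternate between $1$ and $1+\varepsilon$, the number of equilibria can be exponential in the number of tariff periods, approximating one to inverse polynomial accuracy is PPAD-hard, and estimating the controller's tracking error is NP-hard. The position of the station, the arrival flow and the final penalties are chosen as part of each example.

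**Keywords** Tourist flow · mean field games · non-uniqueness · worst-case control · computational complexity

## 1 Introduction

Overcrowded heritage cities have begun to install gates whose settings can change during the day. To use them well, a local authority must predict how tourists will respond. We study the limits of this prediction in the model of Bagagiolo, Faggian, Maggistro and Pesenti (2018), hereafter BFMP.

The city is a circle of length $2\pi$, with a station at $\theta_S$ and two attractions $P_1,P_2$ at $\theta_1<\theta_S<\theta_2$. Tourists arrive at the station at rate $g(t)$, $t\in[0,T]$, and their total mass is $K=\int_0^Tg$. Each moves according to $\theta'=u$ and carries a label $w=(w_1,w_2)$. The component $w_i$ equals $1$ up to and including the first instant at which $P_i$ is reached, and $0$ afterwards. Tourists with label $w$ occupy the *branch* $B_w$, and their mass at time $s$ is $\rho^w(s)$. A tourist arriving at time $t$ minimizes

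$$
J=\int_t^T\Big(\frac{u(s)^2}{2}+\alpha_{w(s)}(\tau(s))\,\rho^{w(s)}(s)+\beta_{w(s)}(\tau(s))\Big)ds+c_1w_1(T)+c_2w_2(T)+c_S\mathbf 1_{\theta(T)\ne\theta_S}. \tag{1}
$$

Here $\tau(s)$ is the instant at which the tourist entered the current branch. The *slopes* $\alpha_w$ and the *intercepts* $\beta_w$ are step functions chosen by a controller. Their values are thus read at the entrance gate of a branch and stay frozen along it. This is the model at the end of Section 4 of BFMP.

Let $\chi_{\alpha,\beta}$ be the set of equilibria, let $\bar\rho$ be a target, and let $\|\cdot\|_\infty$ be the supremum over branches and times. The best-case and worst-case tracking errors are

$$
\mathcal E^-(\alpha,\beta)=\inf_{\rho\in\chi_{\alpha,\beta}}\|\rho-\bar\rho\|_\infty,\qquad
\mathcal E^+(\alpha,\beta)=\sup_{\rho\in\chi_{\alpha,\beta}}\|\rho-\bar\rho\|_\infty .
$$

Theorem 3 of BFMP gives a minimizer of $\mathcal E^-$ over a compact set of constant coefficients. Their Remark 7 leaves the same question open for $\mathcal E^+$, and suggests obtaining uniqueness from stronger hypotheses on the congestion cost. They then extend their treatment of $\mathcal E^-$ to gates.

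For positive slopes that are constant in time, this suggestion works by a standard monotonicity argument (Proposition 1). Our purpose is to show that it stops there.

- One change of one slope, from $1+\varepsilon$ to $1$, can destroy uniqueness. Two equilibria can be at $L^2$ distance of order $\varepsilon K$, which is the largest possible order. Their uniform distance can be arbitrarily close to $K$ (Theorem 2).
- With the same slopes, $\mathcal E^+$ can fail to attain its infimum when the controller chooses a single number in a compact interval (Theorem 3).
- If that slope alternates between $1$ and $1+\varepsilon$, the equilibria can simulate any Boolean circuit with feedback. This gives exponential multiplicity and the hardness results (Theorem 4).

In these examples the intercepts also vary in time, and we choose the remaining data of the city. All equilibria are Lipschitz continuous, and every tourist visits both attractions and returns to the station. The mechanism is that two tourists in the same branch may have passed its gate at different times, and so weigh the same crowd differently.

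The model goes back to Bagagiolo and Pesenti (2017). It was developed further by Bagagiolo, Maggistro and Pesenti (2019, 2020) and by Bagagiolo and Marzufero (2022), who also discuss uniqueness and monotonicity. Uniqueness by monotonicity is due to Lasry and Lions (2007). We describe equilibria by measures on paths, as Achdou et al. (2022) do on networks. Step tolls in the bottleneck model are studied by Lindsey et al. (2012).

Each of our three phenomena is known in other classes of games. Congestion games with class-dependent costs can have several equilibria (Milchtaich 2005), and computing one is PPAD-complete for affine costs (Meunier and Pradeau 2014; Klimm and Warode 2018). Yardim et al. (2024) prove PPAD-completeness for finite-state mean field games without monotonicity. Pessimistic leader–follower problems need not have an optimum (see Coniglio et al. 2018), and Guo et al. (2022) study them for discrete-time mean field games. In those settings one may design the network, the transitions or the payoffs of different players. Here there are four branches, tourists differ only in their arrival times, and all congestion costs are strictly increasing with almost equal slopes. To our knowledge, none of the three phenomena was known for this model.

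## 2 Preliminary results

We assume throughout:

- **(H1)** $g\ge0$ is Lipschitz continuous, and $c_1,c_2,c_S>0$;
- **(H2)** $\alpha_w>0$ and $\beta_w\ge0$ are constant on each interval of a finite partition of $[0,T]$. We call these intervals *periods*.

### 2.1 Equilibria and monotonicity

**Definition 1** An *itinerary* is a pair $(t,u)$ formed by an arrival time and a square integrable control. A *plan* is a Borel measure $\mu$ on itineraries whose first marginal is $g(t)\,dt$. Its masses are $\rho_\mu^w(s)=\mu\{t\le s,\ w(s)=w\}$. The vector $\rho_\mu$ is an *equilibrium* if $\mu$-almost every itinerary minimizes $J(\cdot\,;\rho_\mu)$ among those with the same arrival time.

**Proposition 1** *Suppose that $\underline\alpha_w\le\alpha_w(\cdot)\le(1+\varepsilon)\underline\alpha_w$, with constants $\underline\alpha_w>0$ and $\varepsilon\ge0$. Put $\|\rho\|_2^2=\sum_w\underline\alpha_w\int_0^T(\rho^w)^2$. Any two equilibria satisfy*

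$$
\|\rho-\tilde\rho\|_2\le\frac{\varepsilon}{2+\varepsilon}\,\|\rho+\tilde\rho\|_2 .
$$

*In particular, if the slopes are constant in time there is at most one equilibrium, and $\mathcal E^+=\mathcal E^-$ whenever one exists.*

*Proof.* Let $\mu,\tilde\mu$ be the two plans. Optimal costs are bounded by the cost of standing still, so the following integrals are finite. Optimality gives

$$
\int J(\cdot\,;\rho)\,d(\mu-\tilde\mu)\le0,\qquad \int J(\cdot\,;\tilde\rho)\,d(\tilde\mu-\mu)\le0 .
$$

Let $A^w(s)$ be the $\mu$-integral of $\alpha_w(\tau(s))$ over the itineraries that are in $B_w$ at time $s$, and define $\tilde A^w$ likewise. Adding the two inequalities, we get

$$
\sum_w\int_0^T(\rho^w-\tilde\rho^w)(A^w-\tilde A^w)\,ds\le0 .
$$

Now $|A^w-(1+\frac\varepsilon2)\underline\alpha_w\rho^w|\le\frac\varepsilon2\underline\alpha_w\rho^w$, and similarly for $\tilde A^w$. The Cauchy–Schwarz inequality gives the estimate. Masses are left continuous, so equality almost everywhere implies equality everywhere. ∎

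From now on $\varepsilon\in\,]0,1]$.

**Definition 2** An *$\varepsilon$-city* is a set of data with $T=4$, $\alpha_{1,1}=\alpha_{0,1}=\alpha_{1,0}=1$, and $\alpha_{0,0}$ taking values in $\{1,1+\varepsilon\}$. It is *regular* if:

- it has an equilibrium, and all its equilibria have a common Lipschitz constant;
- in each equilibrium almost every tourist visits both attractions and returns to the station, along an itinerary determined by the arrival time and the order of the visits.

In an $\varepsilon$-city we take $\underline\alpha_w=1$, and Proposition 1 gives

$$
\|\rho-\tilde\rho\|_2\le2\varepsilon K. \tag{2}
$$

*Remark 1* BFMP describe an equilibrium as a Lipschitz mass vector that is reproduced when the incoming flows split among optimal controls. Such a splitting defines a plan. In a regular city every equilibrium of Definition 1 has this form, so our examples do not rely on a weaker notion of solution.

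### 2.2 Timetables

Our tourists will arrive in short bursts, which we call trains. *Route* $r\in\{1,2\}$ consists of visiting $P_r$, then the other attraction, and returning to the station. We denote the label of its middle branch by $(r)$, so that $(1)=(0,1)$ and $(2)=(1,0)$.

**Definition 3** A *timetable* consists of trains $k=1,\dots,n$, each with

- a weight $m_k>0$ and a bias $q_k\in\mathbb R$;
- three events at times $1\le t_k\le a_k\le b_k\le3$;
- two slopes $\gamma_{k,1},\gamma_{k,2}\in\{1,1+\varepsilon\}$, attached to $a_k$ and $b_k$ respectively.

It also includes a linear order of the $3n$ events, compatible with their times, in which $t_k$ precedes $a_k$ and $a_k$ precedes $b_k$.

The intended behaviour is as follows. Train $k$ arrives at $t_k$, and its tourists reach their first attraction almost at once. An amount $m_k+x_k$ takes route 1 and enters $B_{0,0}$ at $a_k$. The remaining amount $m_k-x_k$ takes route 2 and enters $B_{0,0}$ at $b_k$. Thus $x\in Q=\prod_k[-m_k,m_k]$. Put

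$$
U_x=\sum_kx_k\mathbf 1_{]t_k,a_k[},\qquad Y_x=\sum_kx_k\mathbf 1_{]a_k,b_k[},\qquad W_x(s)=\int_s^TY_x .
$$

The parts of the masses on $B_{0,1},B_{1,0},B_{0,0}$ that depend on $x$ are $U_x$, $-U_x-Y_x$ and $Y_x$. The excess cost of route 1 over route 2 should therefore be

$$
D_k(x)=q_k+(Gx)_k+(\gamma_{k,1}-1)W_x(a_k)-(\gamma_{k,2}-1)W_x(b_k), \tag{3}
$$

where

$$
(Gx)_k=\int_{t_k}^{a_k}(2U_x+Y_x)+\int_{a_k}^{b_k}(U_x+2Y_x).
$$

Note that

$$
x\cdot Gx=\int_0^T\big(U_x^2+Y_x^2+(U_x+Y_x)^2\big). \tag{4}
$$

We also allow a *discount* $p\in[0,\bar p]$ for the first train. Let $D^p$ be obtained from $D$ by subtracting $p(a_1-t_1)$ from its first component. Only Theorem 3 uses $p\neq0$.

**Definition 4** Let $Z\subset Q$ and $\eta>0$. A point $x\in Z$ is an *$\eta$-solution on $Z$* if

$$
D^p(x)\cdot(x'-x)\ge-\eta\,|x'-x|_1\qquad\text{for all }x'\in Z. \tag{5}
$$

For $Z=Q$, this says that $D^p_k(x)<-\eta$ forces $x_k=m_k$, and that $D^p_k(x)>\eta$ forces $x_k=-m_k$.

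### 2.3 From a timetable to a city

Fix a timetable, $\eta\in\,]0,1]$ and $\bar p\ge0$. Let $L\ge2$ be an integer that bounds $n$, all $m_k$ and $|q_k|$, $1/\eta$ and $\bar p$.

We use three small parameters, chosen in this order: $h$ is a power of $1/L$, $\sigma$ is a power of $h$, and $\delta$ is a power of $\sigma$. The exponents are sufficiently large absolute integers. The symbols $O_L(z)$, $O_h(z)$, $O_\sigma(z)$ denote quantities bounded in absolute value by $L^Cz$, $h^{-C}z$, $\sigma^{-C}z$, where $C$ is absolute and independent of those exponents.

*Step 1: Periods and geometry.* Delay the $i$-th event by $ih$, where $3nh\le1/4$. In this subsection $t_k,a_k,b_k$ denote the delayed times, while $D^p$ still refers to the original timetable. Write $e_{k,1}=a_k$ and $e_{k,2}=b_k$.

Divide $[0,4]$ into $3n$ periods at the midpoints between consecutive events. Set $\alpha_{0,0}=\gamma_{k,r}$ in the period of $e_{k,r}$. In the other periods either value $1$ or $1+\varepsilon$ may be used. Take

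$$
\theta_1=2,\quad\theta_S=3-\sigma,\quad\theta_2=4,\qquad\beta_{0,0}\equiv8,\qquad c_1=c_2=c_S=\sigma^{-2}.
$$

With $\ell_1=1-\sigma$ and $\ell_2=1+\sigma$, the three legs of route $r$ have lengths $(\lambda_1,\lambda_2,\lambda_3)=(\ell_r,2,\ell_{3-r})$. A *tour* walks these legs at constant speeds and ends at time $T$. It is described by its route and by the times $(t,s,e)$ of the arrival and of the two visits.

Let $\hat\rho_x$ be the masses of the intended behaviour. Thus $\hat\rho_x^{1,1}=0$, and the part of train $k$ on route $r$ occupies $B_{(r)}$ from $t_k$ to $e_{k,r}$ and $B_{0,0}$ afterwards. Put

$$
I_{k,r}(x)=\int_{t_k}^{e_{k,r}}\hat\rho_x^{(r)}+\gamma_{k,r}\int_{e_{k,r}}^T\hat\rho_x^{0,0},\qquad q_k^0=I_{k,1}(0)-I_{k,2}(0).
$$

Then $q_k^0=O_L(1)$ and, uniformly on $Q$,

$$
I_{k,1}(x)-I_{k,2}(x)=q_k^0-q_k+D_k(x)+O_L(h). \tag{6}
$$

*Step 2: Intercepts.* Fix $k$. For a large number $v$, chosen in Step 3, define

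$$
H_r=8-\frac{\ell_{3-r}^2}{2(T-e_{k,r})^2}\in[0,8],\qquad
v_1=v-\frac{H_1-H_2}{2v},\qquad v_2=v+\frac{H_1-H_2}{2v},
$$

and $s_{k,r}=t_k+\ell_r/v_r$. In the period of $t_k$ set

$$
\beta_{1,1}=H_1+\frac{v_1^2}2=H_2+\frac{v_2^2}2,\qquad\beta_{(r)}=H_r+\frac{2}{(e_{k,r}-s_{k,r})^2}.
$$

In periods without an arrival, set these three intercepts equal to $1$. The discount is implemented by subtracting $\delta p$ from $\beta_{0,1}$ in the period of $t_1$, which leaves it positive. No other datum depends on $p$.

Let $\bar d_i$ be the durations of the legs of the tour $(t_k,s_{k,r},e_{k,r})$. Before the discount, the intercept on its $i$-th leg is $H_r+\lambda_i^2/(2\bar d_i^{\,2})$. Consider any tour on route $r$ with $t$ and $s$ in the period of $t_k$, and with durations $d_i$. Apart from the discount and the terms containing $\rho$, its cost is exactly

$$
C_r+H_r(t_k-t)+\sum_{i=1}^3\frac{\lambda_i^2\,(d_i-\bar d_i)^2}{2\,d_i\,\bar d_i^{\,2}}, \tag{7}
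$$

where

$$
C_r=H_r(T-t_k)+\ell_rv_r+\frac4{e_{k,r}-s_{k,r}}+\frac{\ell_{3-r}^2}{T-e_{k,r}} .
$$

*Step 3: Balancing the routes.* The function

$$
\Psi(e)=\frac4{e-t_k}+\frac1{T-e}-\frac{T-t_k}{2(T-e)^2}
$$

satisfies $\Psi'(e)\le-4/(e-t_k)^2\le-1/2$ on $[a_k,b_k]$. Hence $\psi=\Psi(a_k)-\Psi(b_k)$ is at least $h/2$, and it is $O_h(1)$. For $v\in[\psi/(4\sigma),\psi/\sigma]$ we have $1/v=O_h(\sigma)$ and

$$
C_1-C_2=\psi-2\sigma v+O_h(\sigma).
$$

On this interval $C_1-C_2$ therefore takes every value in $[-h/8,h/8]$. Choose $v$ in it such that

$$
|C_1-C_2-\delta(q_k-q_k^0)|\le\delta^2. \tag{8}
$$

*Step 4: Windows and arrivals.* We have $s_{k,r}-t_k=O_h(\sigma)$, and

$$
s_{k,1}-t_k\ge\frac{\sigma}{4\psi},\qquad s_{k,2}-s_{k,1}=\frac{2\sigma v-(H_1-H_2)/v}{v_1v_2}\ge\frac{\sigma^2}{\psi}.
$$

Call *windows* the closed intervals of radius $\sigma^3$ around the $5n$ instants $t_k,s_{k,r},e_{k,r}$. They are pairwise disjoint and interior to the periods. The windows of $t_k,s_{k,1},s_{k,2}$ lie in the same period.

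Let $g$ be the sum of $n$ triangular bumps, where the $k$-th has support $[t_k-\delta^2,t_k+\delta^2]$ and mass $2\delta m_k$. Thus $K=2\delta\sum_km_k$.

A tour of train $k$ on route $r$ is *punctual* if its visits lie in the windows of $s_{k,r}$ and $e_{k,r}$. A plan is punctual if it is carried by punctual tours. For such a plan, define $x\in Q$ by letting $\delta(m_k+x_k)$ be the mass of train $k$ on route 1. This mass is the increment of $\rho^{0,1}$ across the window of $s_{k,1}$, so we may write $x=x(\rho)$.

**Lemma 1** *Let $\rho$ be the mass vector of any plan, and let $|t-t_k|\le\delta^2$. The least cost $V_r(t)$ of a tour on route $r$ is attained, and only by punctual tours whose visits are interior to their windows. Every itinerary that is not a tour costs more than $\min_rV_r(t)$. If the plan is punctual, then*

$$
|V_1(t)-V_2(t)-\delta D^p_k(x(\rho))|\le\delta\eta. \tag{9}
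$$

*Proof.* The discount and the terms containing $\rho$ amount to $O_L(\delta)$. By (7), the tour $(t,s_{k,r},e_{k,r})$ costs $C_r+O_\sigma(\delta)=O_h(1/\sigma)$.

All terms of (1) are nonnegative. Missing an attraction or the station costs at least $\sigma^{-2}$. Remaining in $B_{1,1}$ until the end of the period costs at least $\beta_{1,1}h/4\ge2^{-11}h^3\sigma^{-2}$. Both are therefore excluded. For given visiting times, Jensen's inequality shows that the tour is the only cheapest itinerary.

So (7) applies to all remaining competitors. A tour on route $r$ that is no more expensive than $(t,s_{k,r},e_{k,r})$ has $\sum_i(d_i-\bar d_i)^2=O_\sigma(\delta)$. Its visits are thus interior to the windows. There the cost is continuous, and the minimum is attained.

For a punctual plan, $\rho=\delta\hat\rho_x$ outside a set of measure $O_h(\sigma)$. Along a punctual tour, the terms containing $\rho$ then add up to $\delta I_{k,r}(x)+\delta\,O_h(\sigma)$. The discount, when it applies, is $\delta p(a_1-t_1)+\delta\,O_h(\sigma)$. The minimum of (7) is $C_r+O_\sigma(\delta^2)$. By (6) and (8), the left side of (9) is at most $\delta\,(O_L(h)+O_h(\sigma)+O_\sigma(\delta))\le\delta\eta$. ∎

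In particular, every equilibrium comes from a punctual plan. The next lemma is proved in Appendix A.

**Lemma 2** *(i) The equilibria for all $p\in[0,\bar p]$ have a common Lipschitz constant. In each of them, the cheapest tour on a given route is unique for all but countably many arrival times in the support of $g$.*

*(ii) Let $x$ be a vertex of $Q$. For each $p$, at most one equilibrium has $x(\rho)=x$. If $x_1=m_1$, such a $\rho$ is not an equilibrium for any other value of $p$.*

**Theorem 1** *For every $p\in[0,\bar p]$, the construction gives a regular $\varepsilon$-city with $3n$ periods. Moreover:*

*(a) for every equilibrium, $x(\rho)$ is an $\eta$-solution on $Q$;*

*(b) if $Z\subset Q$ is nonempty, compact and convex, and every $\eta$-solution on $Z$ is interior to $Z$ relative to $Q$, then some equilibrium has $x(\rho)\in Z$;*

*(c) the pairs $(p,\rho)$, with $\rho$ an equilibrium for $p$, form a compact set in the uniform topology.*

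*For rational data, a city with rational data is computed in time polynomial in $L$ and in the length of the data.*

*Proof.* Punctual plans are measures on a compact set of tours, and they form a convex weak-star compact set. On punctual tours, $J(\cdot\,;\rho_\mu)$ is a continuous function plus the $\mu$-integral of a continuous kernel. This kernel is the time that two tours spend in the same branch, weighted by the slopes of the first tour. Hence $J$ is jointly continuous in the tour, in $\mu$ and in $p$.

Let $\mathcal P_Z$ be the nonempty, convex and compact set of punctual plans with $x\in Z$. To $\mu\in\mathcal P_Z$ associate the minimizers of $\nu\mapsto\int J(\cdot\,;\rho_\mu)\,d\nu$ on $\mathcal P_Z$. This multifunction has closed graph and nonempty convex values. By the theorem of Fan (1952) and Glicksberg (1952), it has a fixed point.

Let $\mu$ be any fixed point, let $x=x(\rho_\mu)$, and take $x'\in Z$. In each train transfer a mass $\delta|x_k'-x_k|$ from one route to the other, and give it optimal visiting times. By (9), the total cost increases by at most

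$$
\delta^2\big(D^p(x)\cdot(x'-x)+\eta|x'-x|_1\big).
$$

This number must be nonnegative, so $x$ is an $\eta$-solution on $Z$.

By Lemma 1, the equilibrium plans are exactly the fixed points for $Z=Q$. This gives existence and (a), and regularity follows from Lemma 2(i). Under the hypothesis of (b), a fixed point for $Z$ is a local minimizer of a linear functional on the convex set $\mathcal P_Q$. It is then a global minimizer, and hence an equilibrium plan.

The fixed point condition is closed in $(p,\mu)$. Weak-star convergence of plans gives weak convergence of masses, which is uniform by Lemma 2(i). This proves (c).

Finally, $C_1-C_2$ is a rational function of $v$ with derivative $O_\sigma(1)$. Bisection finds a rational $v$ satisfying (8) in $O(\log L)$ steps, and all other data are explicit. ∎

*Remark 2* In equilibrium nobody enters a branch at the boundary of a period, so the convention used there is irrelevant. Also, multiplying $g$ by a constant and dividing all slopes by it leaves the itineraries unchanged. The examples can thus be rescaled to any population size.

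## 3 Non-uniqueness of the mean field equilibrium

We say that an $\varepsilon$-city has *one change of slope* if $\alpha_{0,0}=1+\varepsilon$ before some instant and $\alpha_{0,0}=1$ after it.

**Theorem 2** *Let $\varepsilon\in\,]0,1]$ and $\kappa\in\,]0,1[$. For each of the following inequalities there is a regular $\varepsilon$-city, with one change of slope and at most $60/\varepsilon$ periods, having two equilibria that satisfy it:*

$$
\text{(i)}\quad\|\rho-\tilde\rho\|_2\ge\frac{\varepsilon K}{75};\qquad\qquad\text{(ii)}\quad\|\rho-\tilde\rho\|_\infty\ge(1-\kappa)K .
$$

Thus (2) is sharp up to a constant factor. In the uniform norm, the trivial bound $K$ cannot be improved for any $\varepsilon>0$.

*Proof. Step 1: The timetable.* Put $R=\lceil8/\varepsilon\rceil$, $z_j=1+j/R$ and $\bar m=3+\varepsilon+1/R$. Consider the following trains, with zero biases and weights $m_k=|x_k^*|$.

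| train | $(t,a,b)$ | slopes | $x^*$ |
|---|---|---|---|
| leader (train 1) | $(1,2,3)$ | $(1,1)$ | $1$ |
| follower $j$, $1\le j\le R$ | $(z_{j-1},z_j,2)$ | $(1+\varepsilon,1)$ | $-\bar m$ |
| twin $0$ | $(1,1,2)$ | $(1+\varepsilon,1+\varepsilon)$ | $1$ |
| twin $j$, $1\le j\le R-1$ | $(z_j,z_j,2)$ | $(1+\varepsilon,1+\varepsilon)$ | $\bar m$ |

Among the events at time $2$, let those with slope $1+\varepsilon$ come first. The city can then be built with one change of slope.

The map $D$ is linear, and $W_x(2)=x_1$. For $k\ne1$, formula (3) becomes

$$
D_k(x)=\int_{t_k}^{a_k}(2U_x+Y_x)+\int_{a_k}^{2}\big(U_x+(2+\varepsilon)Y_x\big)+
\begin{cases}\varepsilon x_1&\text{for a follower,}\\0&\text{for a twin.}\end{cases} \tag{10}
$$

At $x^*$ we have $Y=1$ on $]1,3[$, while $U=-(2+\varepsilon+1/R)$ on $]1,2[$ and $U=0$ on $]2,3[$. Therefore

$$
\begin{aligned}
\text{leader:}\quad&D=-(3+2\varepsilon+2/R)+2\le-1,\\
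\text{twin }j:\quad&D=-(2-z_j)/R\le-R^{-2},\\
\text{follower }j:\quad&D=\varepsilon-(3+2\varepsilon+2/R)/R-(2-z_j)/R\ge\varepsilon-7/R\ge1/R .
\end{aligned}
$$

In summary,

$$
x_k^*D_k(x^*)<0\quad\text{and}\quad|D_k(x^*)|\ge R^{-2}\qquad\text{for every }k. \tag{11}
$$

*Step 2: Two equilibria.* Let $Z=\{x\in Q:|x-x^*|_1\le\zeta\}$. Choose $\zeta>0$ so small that each $D_k$ keeps its sign on $Z$ and has modulus at least $R^{-2}/2$ there. Take $\eta<R^{-2}/2$.

Each nonzero $x^*_k-x_k$ has the sign of $x_k^*$. Testing (5) with $x'=x^*$ thus shows that $x^*$ is the only $\eta$-solution on $Z$. By Theorem 1(b), there is an equilibrium $\rho$ with $x(\rho)=x^*$. By linearity, (11) also holds at $-x^*$, which gives an equilibrium $\tilde\rho$ with $x(\tilde\rho)=-x^*$.

*Step 3: Their distance.* During $[5/2,3]$ the leader, of mass $2\delta$, is in $B_{0,0}$ in one equilibrium and in $B_{1,0}$ in the other. All other trains are in $B_{0,0}$. Hence $\|\rho-\tilde\rho\|_2\ge2\delta$. Since $R\le9/\varepsilon$, we have $\sum_km_k\le2R\bar m\le75/\varepsilon$, and (i) follows.

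For (ii), add a train with times $(2,2,2)$, slopes $(1+\varepsilon,1)$, zero bias and a large weight $M$. Place its arrival first among the events at time $2$. It contributes nothing to $U$ or $Y$, and its component of $D$ is $\varepsilon x_1$. So (11) still holds if we extend $x^*$ by $-M$, and Step 2 applies.

The new train takes different routes in the two equilibria. At an instant between its two visiting windows on route 1, the mass on $B_{0,1}$ is at least $2\delta M$ in one equilibrium and at most $K-2\delta M$ in the other. Since $2\delta M/K\to1$ as $M\to\infty$, (ii) follows. There are at most $3(2R+2)\le60/\varepsilon$ periods. ∎

## 4 The optimization problem

We first consider the existence of a worst-case optimal control.

**Theorem 3** *For every $\varepsilon\in\,]0,1]$ there are a family of regular $\varepsilon$-cities with one change of slope, indexed by $p\in[0,\bar p]$, and a Lipschitz target $\bar\rho$ with the following properties. The cities differ only in the value of $\beta_{0,1}$ in one period, which is affine in $p$, and*

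$$
\min_p\mathcal E^-(p)=\inf_p\mathcal E^+(p)=0,\qquad\text{but}\qquad\mathcal E^+(p)>0\quad\text{for every }p .
$$

*Proof.* Use the timetable of Step 1 and the set $Z$ and tolerance $\eta$ of Step 2 in the previous proof. Take $\bar p=2+\max_Q|D_1|$.

The discount only makes the first component of $D$ more negative. Hence $x^*$ is the only $\eta$-solution on $Z$ for every $p$. By Theorem 1(b) and Lemma 2(ii), there is exactly one equilibrium $\rho_p$ with $x(\rho_p)=x^*$. The map $p\mapsto\rho_p$ is injective by Lemma 2(ii) and continuous by Theorem 1(c).

By Theorem 1(a), every other equilibrium has $|x(\rho)-x^*|_1\ge\zeta$. So the set $\mathcal A$ of parameters with more than one equilibrium is compact, by Theorem 1(c). It contains $0$, as shown in the previous proof.

We claim that $\bar p\notin\mathcal A$. Let $x$ be an $\eta$-solution on $Q$ for $p=\bar p$. Since $D_1^{\bar p}\le-2$, we have $x_1=1$, and $d=x-x^*$ has $d_1=0$. By (10),

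$$
d\cdot D(d)=\int_1^2\big(2U_d^2+2U_dY_d+(2+\varepsilon)Y_d^2\big)\ge0 .
$$

Testing (5) with $x^*$ and using (11), we obtain

$$
\eta|d|_1\ge d\cdot D^{\bar p}(x)=d\cdot D(x^*)+d\cdot D(d)\ge R^{-2}|d|_1 .
$$

Thus $d=0$, which proves the claim.

Let $p^*=\max\mathcal A<\bar p$ and $\bar\rho=\rho_{p^*}$. Then $\mathcal E^-(p^*)=0$. For $p>p^*$ we have $\mathcal E^+(p)=\|\rho_p-\rho_{p^*}\|_\infty$, which tends to $0$ as $p\downarrow p^*$. On the other hand, $\mathcal E^+(p)>0$ for $p\neq p^*$ by injectivity, and $\mathcal E^+(p^*)>0$ because $p^*\in\mathcal A$. ∎

We next show that even the evaluation of a single control is hard. Put $\Lambda=\frac23\varepsilon\lceil3/\varepsilon\rceil\in[2,3]$, and define the *ramps*

$$
f(z)=\min\{1,\max\{0,\tfrac12+\iota\Lambda(z-c)\}\}. \tag{12}
$$

We write $f_{\rm OR},f_{\rm AND},f_{\rm NOR}$ for $(\iota,c)=(1,\frac12),(1,\frac32),(-1,\frac12)$ respectively. Each ramp is constant within distance $1/4$ of every integer.

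A *circuit* has vertices $i=1,\dots,N$, each with one of these ramps $f_i$ and two inputs $j(i),j'(i)$. Cycles are allowed. Put

$$
\Phi_i(y)=f_i\big(y_{j'(i)}+f_{\rm OR}(y_{j(i)})\big).
$$

On Boolean vectors this is the usual logical operation. The following lemma is proved in Appendix B.

**Lemma 3** *For every circuit there are a timetable with $O(N/\varepsilon)$ trains, a tolerance $\eta<\varepsilon/4$, and instants $o_1,\dots,o_N\in[1,2]$ such that, with $y_i=W_x(o_i)$:*

*(i) every $\eta$-solution on $Q$ satisfies $|y-\Phi(y)|_\infty\le1/16$;*

*(ii) for every fixed point $y^*\in\{0,1\}^N$ of $\Phi$, there is a set $Z$ as in Theorem 1(b) on which $|y-y^*|_\infty\le1/8$.*

*The weights, the biases and $1/\eta$ are bounded by a polynomial in $N/\varepsilon$. For fixed rational $\varepsilon$, the construction takes polynomial time.*

For PPAD-hardness we use Theorem 2.1 of Deligkas et al. (2022), which states that the following problem, PURE-CIRCUIT, is PPAD-complete. One must assign values in $\{0,1,\bot\}$ to a set of vertices, each of which is an output of exactly one constraint of the following types.

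- NOR has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- PURIFY has one input and two outputs. At least one output is in $\{0,1\}$, and both equal the input if the input is in $\{0,1\}$.

**Theorem 4** *Fix rational numbers $\varepsilon\in\,]0,1]$ and $\kappa\in\,]0,1/2[$.*

*(i) For every $N$ there is a regular $\varepsilon$-city with $O(N/\varepsilon)$ periods and at least $2^N$ equilibria.*

*(ii) Given a regular $\varepsilon$-city and a piecewise quadratic Lipschitz target, with rational data, it is NP-hard to tell apart the cases $\mathcal E^-\le\kappa K$ and $\mathcal E^-\ge(1-\kappa)K$. The same holds for $\mathcal E^+$.*

*(iii) Given a regular $\varepsilon$-city with rational data and an integer $A\ge1$ in unary, it is PPAD-hard to find a piecewise linear function within uniform distance $K/A$ of an equilibrium.*

*Proof.* (i) Take $f_i=f_{\rm OR}$ and $j(i)=j'(i)=i$. Every Boolean vector is a fixed point. Lemma 3(ii) and Theorem 1(b) give $2^N$ equilibria, which are distinct because $\rho$ determines $y$.

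For the other parts, suppose that $|y-\Phi(y)|_\infty\le1/8$. Call a vertex *low* if $y_i\le1/8$ and *high* if $y_i\ge7/8$. Since $y_i\in[-1/8,9/8]$, the argument of $f_i$ and the resulting outputs are as follows.

| inputs | argument | consequence |
|---|---|---|
| both low | $\le1/8$ | OR is low, NOR is high |
| at least one low | $\le9/8$ | AND is low |
| at least one high | $\ge7/8$ | OR is high, NOR is low |
| both high | $\ge15/8$ | AND is high |

Every argument is at most $5/4$ or at least $3/4$. This gives one more rule:

$(*)$ If an AND vertex is not low, then an OR vertex with the same inputs $j,j'$ is high, and a NOR vertex with the same inputs is low.

(ii) Take a Boolean formula in conjunctive normal form. For each variable create a vertex $y=\mathrm{OR}(y,y)$, and represent its two literals by $\mathrm{AND}(y,y)$ and $\mathrm{NOR}(y,y)$. Evaluate the formula from the literals by OR and AND vertices, ending at a vertex $i_0$.

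By $(*)$, at least one of two opposite literals is low. If $i_0$ is not low, the table shows that every clause contains a literal that is not low. The formula is then satisfiable. Conversely, a satisfying assignment gives a Boolean fixed point with $y^*_{i_0}=1$.

To the timetable of Lemma 3 add $n'=\lceil2/\kappa\rceil$ *heavy* trains. Each has $t=a=b=o_{i_0}$, slopes $(1,1+\varepsilon)$, bias $\varepsilon/2$, and weight equal to the total weight of the original trains. Let all their arrivals precede all their other events.

These trains do not affect $U$ or $Y$. So Lemma 3 remains valid, with their coordinates left free in $Z$. Their component of $D$ is $\varepsilon(\frac12-y_{i_0})$. Hence, in equilibrium, they all take route 1 if $i_0$ is high and route 2 if it is low.

Let $\bar\rho_r$ be the masses of the plan in which every tourist of train $k$ arriving at $t_k+\tau$ takes route $r$, with visits at $s_{k,r}+\tau$ and $e_{k,r}+\tau$. Suppose that all heavy trains take route $r$ in an equilibrium $\rho$. At any instant at most one of them is in a window, so

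$$
\|\rho-\bar\rho_r\|_\infty\le\frac{2K}{n'+1}\le\kappa K .
$$

At some instant all heavy trains are in their middle branch, so

$$
\|\rho-\bar\rho_{3-r}\|_\infty\ge\frac{n'-1}{n'+1}K\ge(1-\kappa)K .
$$

If the formula is satisfiable, some equilibrium sends the heavy trains along route 1. If it is not, every equilibrium sends them along route 2. The target $\bar\rho_1$ gives the claim for $\mathcal E^-$, and the target $\bar\rho_2$ gives it for $\mathcal E^+$.

(iii) Given an instance of PURE-CIRCUIT, keep its NOR constraints. Replace the two outputs of each PURIFY with input $y$ by $\mathrm{OR}(y,y)$ and $\mathrm{AND}(y,y)$. Read low as $0$, high as $1$, and any other value as $\bot$. By the table and $(*)$, every $y$ with $|y-\Phi(y)|_\infty\le1/8$ gives a solution.

Now apply Lemma 3 and Theorem 1. A function within $K/A$ of an equilibrium determines each $x_k$ up to $4A^{-1}\sum_jm_j$, through the increments of its $(0,1)$ component. It thus determines $y$ up to $4nA^{-1}\sum_jm_j$. The map $\Phi$ is $12$-Lipschitz. So a polynomially large $A$ increases the error $1/16$ of Lemma 3(i) to at most $1/8$. ∎

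## 5 Conclusions

With positive slopes that are constant in time, the best-case and worst-case problems of the controller coincide. Gates that change a slope can separate the two problems, however small the change, and the worst-case problem may then have no solution. A local authority that wants to rule out multiple equilibria can do so by varying only the intercepts during the day.

Our examples use an almost symmetric city, arrivals in short bursts and large intercepts at the station. We have not determined whether the same phenomena occur for a prescribed geometry and arrival flow, or with a number of periods that stays bounded as $\varepsilon\to0$.

## A Appendix: on the flows at the gates

*Proof of Lemma 2(i).* Fix an equilibrium, a train $k$ and a route $r$. The cost of a punctual tour has the form

$$
\frac{\ell_r^2}{2(s-t)}+\frac2{e-s}+\varphi_0(t)+\varphi_1(s)+\varphi_2(e),
$$

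where, almost everywhere in the respective windows,

$$
\begin{aligned}
\varphi_1'(s)&=\rho^{1,1}(s)-\rho^{(r)}(s)+\beta_{1,1}-\beta_{(r)},\\
\varphi_2'(e)&=\rho^{(r)}(e)-\gamma_{k,r}\,\rho^{0,0}(e)+\beta_{(r)}-8+\frac{\ell_{3-r}^2}{2(T-e)^2}.
\end{aligned}
$$

The intercepts here are those of the period of $t_k$, including the discount.

Since windows are disjoint, the only change of masses in the first window is a transfer from $B_{1,1}$ to $B_{(r)}$. In the second it is a transfer from $B_{(r)}$ to $B_{0,0}$. Thus $\varphi_1$ is concave, and $\varphi_2$ is a concave function plus a smooth one. Such a sum is differentiable at any interior minimum. By Lemma 1, every cheapest tour on route $r$ therefore satisfies

$$
\frac2{(e-s)^2}=\varphi_2'(e),\qquad\frac{\ell_r^2}{2(s-t)^2}=\varphi_1'(s)+\frac2{(e-s)^2}. \tag{13}
$$

Take two such tours $(t,s,e)$ and $(t',s',e')$, with $e\le e'$. Exchanging their final parts and using the strict convexity of $d\mapsto1/d$ gives

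$$
(s'-s)(e'-e)\ge0,\qquad(t'-t)(s'-s)\ge0 .
$$

If $e=e'$, the tours coincide by (13). If $s=s'$, then $(t,s,e')$ is also a cheapest tour, and the second equation in (13) gives $e=e'$. So distinct tours satisfy $t\le t'$, $s<s'$ and $e<e'$. In particular, only countably many arrival times have more than one cheapest tour.

Below, $C$ denotes constants independent of the equilibrium and of $p$. By (13) and the concavity properties,

$$
\frac2{(e'-s')^2}-\frac2{(e-s)^2}\le C(e'-e),
$$

$$
\frac{\ell_r^2}{2(s'-t')^2}-\frac{\ell_r^2}{2(s-t)^2}\le\frac2{(e-s')^2}-\frac2{(e-s)^2}\le C(s'-s).
$$

All durations lie in a compact subset of $]0,+\infty[$, where $d\mapsto d^{-2}$ is decreasing and bi-Lipschitz. It follows that

$$
0\le s'-s\le C(e'-e),\qquad0\le t'-t\le C(s'-s).
$$

Hence the tourists who pass a gate during an interval of length $d$ inside a window arrived during an interval of length at most $Cd$. All flows are therefore bounded by $C\max g$. ∎

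*Proof of Lemma 2(ii).* Take two equilibria with the same $p$ and the same vertex $x$. Each train uses a single route, which is the same in both.

Fix a train $k$, with route $r$. Let $N_1,N_2$ and $\tilde N_1,\tilde N_2$ be the cumulative masses of its first and second visits in the two equilibria. In its windows the other trains contribute the same constant masses. Therefore

$$
\varphi_1'-\tilde\varphi_1'=-2(N_1-\tilde N_1),\qquad\varphi_2'-\tilde\varphi_2'=-(1+\gamma_{k,r})(N_2-\tilde N_2).
$$

Add the two optimality inequalities for this train, as in Proposition 1, and integrate by parts. The differences $N_i-\tilde N_i$ vanish at both ends of their windows, so

$$
2\int(N_1-\tilde N_1)^2+(1+\gamma_{k,r})\int(N_2-\tilde N_2)^2\le0 .
$$

This holds for every train, and hence the masses coincide.

Finally, suppose that $x_1=m_1$ and that the same $\rho$ is an equilibrium for $p$ and for $\tilde p$. Then the laws of $s$ and of $e$ for train 1 are the same in both cases. By the ordering proved above, their joint law is in both cases the monotone coupling of these two laws. So the first equation in (13) holds at a common point for both discounts. Since $\varphi_2'$ contains the term $-\delta p$, we get $p=\tilde p$. ∎

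## B Appendix: on circuits and timetables

We prove Lemma 3. In this appendix all constants in $O(\cdot)$ are absolute, and times are those of the timetable.

*Step 1: The trains.* Let $z_\nu=1+\nu/(3N+1)$ for $0\le\nu\le3N+1$, and put $o_i=z_{2N+i}$. The intervals $]z_{\nu-1},z_\nu[$ are the *cells*. We use a large number $M$ and a small number $\zeta<1/(3N+1)$, both fixed in Step 3.

For $1\le\nu\le2N$, call $]z_\nu-\zeta,z_\nu[$ the $\nu$-th *strip*. Attach to the strips the ramps $\tilde f_i=f_{\rm OR}$ and $\tilde f_{N+i}=f_i$, for $1\le i\le N$.

There are $6N+1$ *main* trains, all with weight $M$ and slopes $(1,1)$.

| train | $(t,a,b)$ | bias |
|---|---|---|
| copy $i$ | $(z_i,\ z_i,\ o_{j(i)})$ | $0$ |
| sum $i$ | $(z_i-\zeta,\ z_{N+i},\ o_{j'(i)})$ | $-3/4$ |
| output $i$ | $(z_{N+i}-\zeta,\ o_i,\ 2)$ | $-3/4$ |
| ballast $\nu$, $1\le\nu\le3N+1$ | $(z_{\nu-1},\ z_\nu,\ z_\nu)$ | $0$ |

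Let $R=\lceil3/\varepsilon\rceil$, and cut each strip into $R$ equal intervals. For each such interval $]t,a[$ add a *sensor* train with times $(t,a,a)$ and weight $3/(8\zeta)$. If the ramp of the strip has parameters $(\iota,c)$ in (12), the sensor has bias $-\iota\varepsilon c$. Its slopes are $(1+\varepsilon,1)$ if $\iota=1$ and $(1,1+\varepsilon)$ if $\iota=-1$. Simultaneous events are ordered in any admissible way.

Write $\bar x$ for the main coordinates of $x$. The functions $Y=Y_x$ and $W=W_x$ depend only on $\bar x$, and $W(2)=0$.

*Step 2: Eliminating the sensors.* Let $Z$ be the product of a set $\bar Z$ of main coordinates with the full range of the sensors. Let $x$ be an $\eta$-solution on $Z$.

For a sensor $k$ in strip $\nu$, put $X_k=2\zeta x_k/R\in[-\frac3{4R},\frac3{4R}]$. Distinct sensors have disjoint intervals, so (3) gives

$$
D_k(x)=X_k+\iota\varepsilon\,(W(z_\nu)-c)+O(\zeta NM).
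$$

By (5), $X_k$ is within $\eta+O(\zeta NM)$ of the projection of $-\iota\varepsilon(W(z_\nu)-c)$ onto its range. Since $R\varepsilon=\frac32\Lambda$, the sum of the $X_k$ over the strip equals

$$
\Theta_\nu(\bar x)=\tfrac34-\tfrac32\tilde f_\nu(W(z_\nu))
$$

up to an error $O(R(\eta+\zeta NM))$.

Let $\bar G$ and $\bar U$ be the matrix $G$ and the function $U$ of the main trains alone, with $\zeta$ replaced by $0$. For a main train $k$, let $\pi_{k\nu}$ be $1$ if strip $\nu$ lies in $[t_k,a_k]$, let it be $\frac12$ if the strip lies in $[a_k,b_k]$, and let it be $0$ otherwise. Define

$$
F_k(\bar x)=q_k+\sum_\nu\pi_{k\nu}\Theta_\nu(\bar x),\qquad E(\bar x)=\bar G\bar x+F(\bar x).
$$

Then $|F|_\infty\le3N$, and the main components of $D(x)$ differ from $E(\bar x)$ by $O(NR(\eta+\zeta NM))$. Thus, for some $\eta'=O(NR(\eta+\zeta NM))$,

$$
E(\bar x)\cdot(\bar x'-\bar x)\ge-\eta'\,|\bar x'-\bar x|_1\qquad\text{for all }\bar x'\in\bar Z. \tag{14}
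$$

Now take a copy, sum or output train $k$. From $E_k$ subtract the ballast components of $E$ for the cells contained in $[t_k,a_k]$, and half of those for the cells contained in $[a_k,b_k]$. Because

$$
\bar U+2Y=\tfrac12(2\bar U+Y)+\tfrac32Y,
$$

what remains is $\frac32$ times, respectively,

$$
W(z_i)-y_{j(i)},\qquad W(z_{N+i})-y_{j'(i)}-f_{\rm OR}(W(z_i)),\qquad y_i-f_i(W(z_{N+i})). \tag{15}
$$

*Step 3: Coercivity and choice of the parameters.* The pairs $(a_k,b_k)$ of the copy, sum and output trains are the edges of a tree on $z_1,\dots,z_{3N+1}$ rooted at $2$. Indeed, every node other than $2$ is the initial point of exactly one edge, and that edge leads to a later node.

For such a train, $x_k$ is the sum of the jumps of $Y$ over the subtree rooted at $a_k$. Hence $|x_k|=O(N)\|Y\|_{L^1}$. A ballast coordinate is the value of $\bar U$ on its cell minus at most $2N$ of these coordinates. Consequently $|\bar x|_1=O(N^3)(\|\bar U\|_{L^1}+\|Y\|_{L^1})$. By (4), there is an integer $\Gamma=O(N^6)$, with $\Gamma\ge N$, such that

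$$
\bar x\cdot\bar G\bar x\ge|\bar x|_1^2/\Gamma. \tag{16}
$$

The same argument shows that $\bar x$ is determined by the $3N$ numbers $W(z_1),\dots,W(z_{3N})$ and the $3N+1$ cell values of $\bar U$. Since $\bar x$ has $6N+1$ coordinates, these numbers can be prescribed arbitrarily.

Take $M=4N\Gamma+1$. Then choose $\zeta$ and $\eta<\varepsilon/4$, inverse polynomial in $N/\varepsilon$, so that $\eta'\le c_0/\Gamma$. Here $c_0<1/8$ is a small absolute constant.

*Step 4: Proof of (i).* Let $Z=Q$. Test (14) with $\bar x'=0$ and use (16). This gives $|\bar x|_1\le\Gamma(3N+1)<M$. So $\bar x$ is interior to its range, and $|E(\bar x)|_\infty\le\eta'$.

The three quantities in (15) are then $O(N\eta')=O(c_0)$. Since the ramps are $3$-Lipschitz, $|y-\Phi(y)|_\infty=O(c_0)$. This is at most $1/16$ for small $c_0$.

*Step 5: Proof of (ii).* Given $y^*$, prescribe $W(o_i)=y_i^*$. Prescribe the integers $W(z_i)$ and $W(z_{N+i})$ so that the first two quantities in (15) vanish. The third then vanishes because $\Phi(y^*)=y^*$. Next prescribe $\bar U$ so that the ballast components of $E$ vanish. We obtain $\bar x^*$ with $E(\bar x^*)=0$, and $|\bar x^*|_1\le3N\Gamma$ by (16).

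Let $\bar Z=\{|\bar x-\bar x^*|_1\le1/8\}$, which lies in the range of the main coordinates. On $\bar Z$ the function $W$ differs from its value at $\bar x^*$ by at most $1/8$. Hence $|y-y^*|_\infty\le1/8$ there. Moreover $F$ is constant on $\bar Z$, so $E(\bar x)=\bar G(\bar x-\bar x^*)$.

For an $\eta$-solution on $Z$, testing (14) with $\bar x^*$ and using (16) gives $|\bar x-\bar x^*|_1\le\Gamma\eta'<1/8$. Every such solution is therefore interior to $Z$ relative to $Q$. ∎
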